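# Exploration by Recency: Regret Bounds for Dyna-Q+

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dyna-Q+ (Sutton, 1990) explores by adding a bonus $\kappa\sqrt\tau$ to an action that has not been tried for time $\tau$. It is the textbook method for changing environments, but to our knowledge it has no regret guarantee. We analyze the bonus $\kappa\tau^p$ in tabular MDPs with $S$ states, $A$ actions, horizon $H$ and $K$ episodes. The original square root has worst-case regret $\Theta(K^{2/3})$ under the best tuning. The linear bonus is minimax optimal, both in stationary stochastic MDPs and in changing deterministic ones. In changing stochastic MDPs, it gives a dynamic regret bound that charges each change only where it occurs. For $N$ single-entry changes and diffuse transitions, the leading term is $\tilde O(\sqrt{H^3ANK})$. This improves the best bound we know by a factor $\sqrt S$, and is tight in $S,A,N,K$.

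## 1 Introduction

An online reinforcement learning agent must act well in a Markov Decision Process (MDP) that it learns about only by acting. In the tabular episodic setting, the MDP is a table of *entries* $x=(h,s,a)$, one for each step, state and action. Using an entry produces a reward $r$ and a next state $s'$. Many algorithms estimate the law of this outcome, add a bonus $b(x)$, and solve the Bellman equations

$$\tilde Q(x)=b(x)+\widehat{\mathbb E}\big[r+\tilde V_{h+1}(s')\big],\qquad \tilde V_h(s)=\max_a\tilde Q(h,s,a).\tag{1}$$

The standard theory takes $b(x)$ to be a decreasing function of the number of visits to $x$. Such a bonus never grows back, so the agent has no reason to check whether a well-explored entry has changed.

Dyna-Q+ (Sutton, 1990; Sutton and Barto, 2018, §8.3) uses $b(x)=\kappa\sqrt{\tau(x)}$ instead, where $\tau(x)$ is the time since $x$ was last used. This bonus is not a confidence width. One visit removes almost all of it, however poor the estimate remains, so the usual optimism argument does not apply.

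We ask whether such a bonus explores efficiently, and whether the square root is the right choice. Sutton and Barto also ask whether the bonus must enter the backups, and how to handle environments that are both stochastic and changing (Exercises 8.4 and 8.5). We answer these questions in terms of regret.

- **Recency is minimax optimal.** With the bonus $\kappa\tau$ and the ordinary empirical model, the leading regret term in a stationary MDP is $\tilde O(\sqrt{H^3SAK})$ (Theorem 1).
- **Local changes have local cost.** In changing stochastic MDPs, a change to one entry does not incur the cost of relearning the MDP. This improves existing bounds by polynomial factors (Theorem 2).
- **The square root is suboptimal.** In Sutton's setting of changing deterministic environments, the bonus $\kappa\tau^p$ has optimally tuned regret $\Theta(K^{1/(1+p)})$ for each $p\in(0,1]$. At $p=1$, no algorithm is better by more than a constant (Theorems 3 and 4).
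- **The bonus must enter the backups.** If it is used only to select actions, a single change can go unnoticed for exponentially many episodes (Theorem 4).

## 2 Our setting and main result

In episode $k$, entry $x$ has an unknown outcome law $M_k(x)$ on $[0,1]\times\mathcal S$. The sequence $M_1,\dots,M_K$ is fixed in advance. Initial states are drawn from a fixed distribution $\mu$. We write

$$T_kV(x)=\mathbb E[r+V(s')],\qquad P_kV(x)=\mathbb E[V(s')],\qquad (r,s')\sim M_k(x).$$

A value function inside these operators is evaluated at step $h+1$.

Fix an optimal deterministic policy for each MDP, and let $V_k^*$ be the optimal value function of $M_k$. Let $\pi_k$ be the agent's policy. Denote by $d_k^*(x)$ and $d_k(x)$ the probabilities that the optimal policy and $\pi_k$ use $x$ in $M_k$. The dynamic regret is

$$\mathrm{Reg}(K)=\sum_{k=1}^K\mathrm{reg}_k,\qquad \mathrm{reg}_k=\mathbb E_{s\sim\mu}\big[V^*_{k,1}(s)-V^{\pi_k}_{k,1}(s)\big].$$

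We use three measures of change.

- $L$ is the number of maximal intervals of episodes on which the whole MDP is constant.
- $N$ is the number of pairs $(x,k)$ with $M_k(x)\ne M_{k-1}(x)$.
- A *stretch* of $x$ is a maximal interval on which $M_k(x)$ is constant. There are $SAH+N$ stretches in all, and $\Lambda$ weights each by its use under an optimal policy:

$$\Lambda=\sum_x\ \sum_{\text{stretches }J\text{ of }x}\ \max_{k\in J}d_k^*(x).$$

Since $\sum_xd_k^*(x)=H$, we always have $\Lambda\le HL$. Call the MDPs *$\beta$-diffuse* if all initial and transition probabilities are at most $\beta/S$. In that case $\Lambda\le\beta(SAH+N)/S$.

**Theorem (Informal).** *With a tuned linear recency bonus, the expected regret is, up to lower-order terms,*

$$\tilde O\Big(\sqrt{H^3SA\,\Lambda K}+\sqrt{H^3NK}\Big).$$

*For stationary MDPs, the ordinary empirical model gives $\tilde O(\sqrt{H^3SAK})$.*

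### 2.1 Related works

| Setting | Algorithm | Leading regret term |
|---|---|---|
| Stationary | Count bonuses (Zhang et al., 2024; Zamir et al., 2026) | $\sqrt{H^3SAK}$ |
| | **Recency bonus** | $\sqrt{H^3SAK}$ |
| | Lower bound (Domingues et al., 2021) | $\sqrt{H^3SAK}$ |
| $L$ segments | MASTER (Wei and Luo, 2021) | $\mathrm{poly}(H)\sqrt{SALK}$ |
| | **Recency bonus** | $H^2\sqrt{SALK}$ |
| $N\ge SAH$ changes at distinct times, $O(1)$-diffuse | MASTER | $\mathrm{poly}(H)\sqrt{SANK}$ |
| | **Recency bonus** | $\sqrt{H^3ANK}$ |
| | **Lower bound** | $\sqrt{HANK}$ |

*Table 1. Logarithmic factors are omitted. Bold rows are proved here.*

Dayan and Sejnowski (1996) gave a dual-control account of Sutton's bonus. Slivkins and Upfal (2008) used time since the last observation to track bandit arms whose means follow Brownian motions. Cooper et al. (2011) showed that a walk that always takes the least recently used edge can have exponential cover time. Theorem 4(b) is a phenomenon of the same kind.

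Known guarantees for changing MDPs mostly rely on restarts or sliding windows (Jaksch et al., 2010; Mao et al., 2021; Wei and Luo, 2021). They measure change by a supremum over states and actions, so changing one entry counts as much as changing a whole step of the MDP. MASTER has an advantage that our algorithm lacks: it needs no prior bound on the amount of change.

In a bandit, the linear bonus acts as a deterministic form of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Foster et al. (2021) extend that method to MDPs using policy covers. Auer et al. (2019) use gap-dependent resampling in switching bandits.

Our proofs use several known tools:

- the warm-up threshold of R-max (Brafman and Tennenholtz, 2002);
- the Bernstein and total-variance arguments of Azar et al. (2017);
- window selection in the style of Lepski (1990) and Goldenshluger and Nemirovski (1997);
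- the split of regret into optimism error and estimation error, as in analyses of randomized exploration (Agrawal et al., 2021, 2025).

The quantity $\Lambda$ resembles the coverability coefficient of Xie et al. (2023).

## 3 Algorithm design

### 3.1 Choice of the exponent

The following calculation is only motivation. An action that looks worse than the best by $\Delta$ is retried about every $(\Delta/\kappa)^{1/p}$ episodes.

If the estimate is right, these retries cost up to about $\kappa$ per episode. If the estimate is too low by $\epsilon$, the agent can lose $\epsilon$ per episode until the next retry, for a total of $\epsilon^{1+1/p}\kappa^{-1/p}$.

At $p=1$, the second cost is $\epsilon^2/\kappa$. The squared errors of a running average sum to a logarithm, so the two costs balance at regret $\sqrt K$.

### 3.2 Algorithm details

Let $\tau_k(x)$ be $k$ minus the last episode before $k$ in which $x$ was used. If there is none, set $\tau_k(x)=k$. Write $b_k(x)=\kappa\tau_k(x)^p$ and $\iota=\log(7S^2AHK^4)$.

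A *model* marks each entry as known or unknown. For a known entry, it supplies an estimate $\hat T_kV(x)$ of $T_kV(x)$.

> **Algorithm 1 (Dyna-Q+ with exponent $p$).** In each episode $k$:
>
> 1. Set $\tilde V_{k,H+1}=0$. For $h=H,\dots,1$ and each $x=(h,s,a)$, set
> $$\tilde Q_k(x)=\begin{cases}\min\{H-h+1,\ \hat T_k\tilde V_k(x)+b_k(x)\}&x\text{ known},\\ H-h+1&x\text{ unknown},\end{cases}$$
> and $\tilde V_{k,h}(s)=\max_a\tilde Q_k(h,s,a)$.
> 2. Act greedily with respect to $\tilde Q_k$, breaking ties toward the lowest-numbered action.
> 3. Give the observed outcomes to the model.

This is Dyna-Q+ for a finite horizon, with planning run to convergence, values capped, and unknown entries treated optimistically. We use three models.

**Last-outcome model.** This is Sutton's model. An entry is known once tried, and $\hat TV=r+V(s')$ for its most recent outcome.

**Empirical model.** An entry is known once it has $n_0=\lceil8S^2H^3\iota\rceil$ samples. Then $\hat TV$ is the average of $r+V(s')$ over all its samples.

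**Window model.** Each entry keeps a list of samples, of current length $n$. The entry is known when $n\ge n_0=\lceil25S^3H^2\iota\rceil$. Let $\hat T^{(m)}V$ be the average of $r+V(s')$ over the latest $m$ samples, and put

$$c(m)=H\sqrt{\iota/m}+4SH^2\iota/m,\qquad \rho=1/S.$$

> **Algorithm 2 (window model for one entry).**
>
> *Estimate.* Start with $u=\hat T^{(n)}V$. For $m=n-1,\dots,1$, project $u$ onto the interval $\hat T^{(m)}V\pm c(m)$. Finally, project $u$ onto $\hat T^{(n)}V\pm\rho$ and return it.
>
> *Reset.* In each episode $k$ in which the entry is known, record $\tilde V_k$ and the prediction $y_k=\hat T^{(n)}\tilde V_k$. After each new sample, check every record. If $i$ samples have arrived in episodes $k$ and later, and
> $$|\hat T^{(i)}\tilde V_k-y_k|>\rho+H\sqrt{\iota/i},$$
> then delete this entry's list and records.

Each projection moves $u$ toward a sample average. Hence all three models return values in $[0,H-h+1]$.

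## 4 Regret analysis

**Theorem 1 (stationary MDPs).** *Let $N=0$. With the empirical model, $p=1$ and $\kappa=\iota\sqrt{H/(SAK)}$,*

$$\mathbb E\,\mathrm{Reg}(K)=O\big(\sqrt{H^3SAK\iota^3}+S^3AH^5\iota\big).$$

**Theorem 2 (changing stochastic MDPs).** *With the window model, $p=1$ and any $\kappa>0$,*

$$\mathbb E\,\mathrm{Reg}(K)=O\Big(\kappa SAHK+\frac{H^2\Lambda\iota^2}{\kappa}+\sqrt{H^3(SAH+N)K\iota^3}+S^3H^3(SAH+N)\iota\Big).$$

Given an upper bound $\bar\Lambda\ge\Lambda$, take $\kappa=\iota\sqrt{H\bar\Lambda/(SAK)}$. The first two terms become $O(\iota\sqrt{H^3SA\bar\Lambda K})$. This gives the following leading terms.

- For $L$ segments, $\Lambda\le HL$ and $SAH+N\le SAHL$, giving $\tilde O(H^2\sqrt{SALK})$.
- For $\beta$-diffuse MDPs with $N\ge SAH$, we get $\tilde O(\sqrt{\beta H^3ANK})$.
- If one policy stays optimal and the changes avoid the entries it uses, then $\Lambda=H$, giving $\tilde O(\sqrt{H^3(SAH+N)K})$.

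**Theorem 3 (changing deterministic MDPs).** *Suppose every $M_k(x)$ is a point mass. With the last-outcome model, $p\in(0,1]$ and any $\kappa>0$,*

$$\mathbb E\,\mathrm{Reg}(K)\le2\kappa HK(SA)^p+2\min\{N,\Lambda\}\,H^{1+1/p}\kappa^{-1/p}+2H(SAH+N).$$

After tuning, the first two terms are $O(H^{5/3}(SAN)^{1/3}K^{2/3})$ at $p=1/2$. At $p=1$ they are at most $4\sqrt{H^3SANK}$.

**Theorem 4 (lower bounds).**

*(a) Fix $p\in(0,1]$. For all large $K$ and every $\kappa>0$, the algorithm of Theorem 3 has regret $\Omega_p(K^{1/(1+p)})$ on some deterministic instance with $S=H=1$, $A=2$ and $N\le1$.*

*(b) Suppose the agent plans with the last-outcome model and no bonus, and maximizes $\tilde Q_k+f(\tau_k)$ when acting, for a strictly increasing $f$. On some deterministic instance with $S=A=2$ and $N\le1$, its regret is at least $\frac12\min\{2^H-1,\lfloor K/2\rfloor\}$, when it starts with a correct model of the MDP before the change.*

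*(c) Let $S\ge8$, $A,N\ge2$, $H\ge3\log_2S$ and $K\ge SAHN$. Every algorithm has expected regret $\Omega(\sqrt{H^3SANK})$ on some deterministic instance with at most $N$ changes.*

*(d) Let $A\ge2$, $N\ge2SH$ and $K\ge AN$. Every algorithm has expected regret $\Omega(\sqrt{HANK})$ on some $1$-diffuse instance with at most $N$ changes.*

### 4.1 Challenges and techniques

**Optimism can fail after every visit.** A visit resets the bonus to $\kappa$, which may be far below the estimation error. We therefore bound the total shortfall over time. We expand it along the optimal policy, whose visit probabilities do not depend on the agent. Each entry can then be treated separately.

**The usual lower-order terms are not lower order.** Since $\tilde V_k$ depends on the data, an estimate from $m$ samples has an extra error of order $S/m$, ignoring powers of $H$. With count bonuses this costs only logarithmic regret. Here errors are squared and divided by $\kappa$, so it would cost about $S/\kappa$ and spoil the leading term. In a stationary MDP, the warm-up removes this cost.

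**An unnoticed change bypasses the warm-up.** After a change, the agent may hold many samples of which few are valid. The reset rule tests each recorded value function on samples that arrive *later*. That test has no factor of $S$, and it quickly catches errors above $1/S$. The windows handle smaller errors. Together they give

$$\min\{1/S,\ S/m\}\le1/\sqrt m,$$

which removes the dependence on $S$.

### 4.2 Proof outline

The lemmas are proved in Appendix A, and Theorem 4 in Appendix B. Appendix C defines an event $\mathcal G$ of probability at least $1-1/K$. Its complement adds at most $H$ to the expected regret.

**(a) Optimism error and estimation error.** Let $U_k(x)$ indicate that $x$ is unknown in episode $k$.

**Lemma 1.** *Suppose numbers $\epsilon_k(x)\ge0$ satisfy, for every known $x$,*

$$|\hat T_k\tilde V_k(x)-T_k\tilde V_k(x)|\le\epsilon_k(x)+\tfrac1{4H}P_k|\tilde V_k-V_k^*|(x).\tag{2}$$

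*Then*

$$\mathrm{reg}_k\le2\sum_xd_k^*(x)\big(\epsilon_k(x)-b_k(x)\big)_++2\sum_xd_k(x)\big(b_k(x)+\epsilon_k(x)+HU_k(x)\big).$$

This statement is deterministic, so $\epsilon_k$ may depend on later episodes.

**(b) Recency covers any error at a bounded price.** A *wait* of $x$ is a maximal interval of episodes on which $\tau_k(x)$ runs through $1,2,3,\dots$. It ends when $x$ is used, or at episode $K$.

**Lemma 2.** *Let $p\in(0,1]$.*

1. $\mathbb E\sum_{k,x}d_k(x)b_k(x)\le\kappa HK(SA)^p$.
2. *If $I$ lies within one wait of $x$, then $\sum_{k\in I}(\epsilon-b_k(x))_+\le\epsilon^{1+1/p}\kappa^{-1/p}$ for every $\epsilon\ge0$.*
3. *On $\mathcal G$, every such $I$ has $\sum_{k\in I}d_k(x)\le2\iota$.*

**(c) The squared model errors are summable.** Let $\sigma_k^2(x)$ be the variance of $r+V^*_{k,h+1}(s')$ under $M_k(x)$.

**Lemma 3.** *Let $N=0$ and $v(x)=\sigma^2(x)+H$. On $\mathcal G$, the empirical model satisfies (2) with $\epsilon_k(x)^2=4v(x)\iota/n$, where $n$ is the number of samples of $x$. The visit probabilities $d$ of any policy satisfy $\sum_xd(x)v(x)\le3H^2$.*

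**Lemma 4.** *On $\mathcal G$, the window model makes at most $N$ resets. Each stretch of an entry $x$ can be partitioned into sets $I$, each within one wait, such that (2) holds on $I$ with a common value $\epsilon_k(x)=\epsilon_I$, and*

$$\sum_I\epsilon_I^2\le400H^2\iota^2.$$

**(d) Combining the bounds.** In each proof we sum Lemma 1 over $k$ and bound the bonuses by Lemma 2(1).

*Proof of Theorem 1.* Set $\epsilon_k(x)=0$ for unknown entries. Each sample count $n$ is in force during one wait. Lemmas 2(2) and 3 give

$$\sum_{k,x}d^*(x)(\epsilon_k-b_k)_+\le\sum_xd^*(x)\sum_{n\le K}\frac{4v(x)\iota}{n\kappa}\le\frac{12H^2\iota^2}\kappa.$$

By Cauchy–Schwarz and Lemma 2(3),

$$\sum_{k,x}d_k\epsilon_k\le\Big(\sum_{k,x}d_kv\Big)^{1/2}\Big(\sum_{k,x}d_k\epsilon_k^2/v\Big)^{1/2}\le\sqrt{3H^2K\cdot8SAH\iota^3}.$$

Finally, $\mathbb E\sum_{k,x}d_kU_k$ is the expected number of uses of unknown entries, which is at most $SAHn_0$. Substituting $\kappa$ gives the bound. ∎

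*Proof of Theorem 2.* On a stretch $J$, bound $d_k^*(x)$ by its maximum over $J$. Lemmas 2(2) and 4 give

$$\sum_{k,x}d_k^*(\epsilon_k-b_k)_+\le400H^2\iota^2\Lambda/\kappa.$$

There are $SAH+N$ stretches, and $\sum_{k,x}d_k=HK$. So Cauchy–Schwarz and Lemma 2(3) give

$$\sum_{k,x}d_k\epsilon_k\le\sqrt{HK\cdot800H^2\iota^3(SAH+N)}.$$

Unknown entries are used at most $n_0(SAH+N)$ times on $\mathcal G$, and at most $HK$ times otherwise. Hence $\mathbb E\sum_{k,x}d_kU_k\le n_0(SAH+N)+H$. ∎

*Proof of Theorem 3.* Take $\epsilon_k(x)=H$ if $x$ is known but has not yet been used in its current stretch, and $\epsilon_k(x)=0$ otherwise. Then (2) always holds.

Positive errors occur only in the $N$ stretches that begin with a change. In each such stretch they lie within one wait. Lemma 2(2) gives the middle term of the bound.

Only the first use of an entry in a stretch can have $\epsilon_k+HU_k>0$, and then this quantity equals $H$. That gives the last term. ∎

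**Remarks.** Errors can be capped at $H$, and then $\epsilon^{1+1/p}\le H^{1/p-1}\epsilon^2$. The same proofs therefore give the square-root bonus regret $\tilde O(K^{2/3})$ in the stochastic settings, with the other parameters fixed.

The warm-up in Theorem 1 serves only to save a factor $\sqrt{SH}$. With $n_0=1$, inequality (4) below permits $\epsilon_k(x)=5H\sqrt{S\iota/n}$. Retuning $\kappa$ then gives regret $\tilde O(H^2S\sqrt{AK}+SAH^2)$.

## 5 Conclusion

Time since the last visit is enough to drive minimax-optimal exploration, if the bonus is linear and enters the backups. It also lets an agent pay for changes entry by entry.

Our results have limits. Tuning $\kappa$ requires $K$ and a bound on $\Lambda$. Theorem 2 is a factor $\sqrt H$ above the lower bound when $N=0$, and a factor $H$ above it in the diffuse case. The lower-order terms are large, and the window model stores past value functions. We also assume a full planning sweep per episode, so the case of a few sampled backups per step remains open.

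## Appendix A. Missing proofs from Section 4

### A.1 Proof of Lemma 1

We drop the index $k$.

*Optimism error.* Let $z=(V^*-\tilde V)_+$, and let $x$ be the entry chosen by the optimal policy at $(h,s)$. If $\tilde Q(x)=H-h+1$, then $z_h(s)=0$. Otherwise $x$ is known and uncapped, so (2) gives

$$\begin{aligned}V_h^*(s)-\tilde V_h(s)&\le TV^*(x)-\hat T\tilde V(x)-b(x)\\&\le\epsilon(x)-b(x)+P(V^*-\tilde V)(x)+\tfrac1{4H}P|V^*-\tilde V|(x)\\&\le(\epsilon(x)-b(x))_++\big(1+\tfrac1{4H}\big)Pz(x).\end{aligned}$$

Unrolling along the optimal policy gives

$$\mathbb E_\mu z_1\le e^{1/4}Z,\qquad Z=\sum_xd^*(x)(\epsilon(x)-b(x))_+.$$

*Estimation error.* Let $D=|\tilde V-V^\pi|$, and let $x$ be the entry chosen by $\pi$ at $(h,s)$. Since $T\tilde V(x)\in[0,H-h+1]$, capping cannot increase the distance to it. Therefore

$$D_h(s)\le b(x)+\epsilon(x)+HU(x)+\tfrac1{4H}P|\tilde V-V^*|(x)+PD(x).$$

We have $|\tilde V-V^*|\le D+(V^*-V^\pi)$. Also, for every $h$,

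$$\mathbb E^\pi(V_h^*-V_h^\pi)(s_h)=\mathbb E^\pi\sum_{j\ge h}\big(V_j^*(s_j)-Q_j^*(s_j,a_j)\big)\le\mathrm{reg},$$

because the summands are nonnegative.

Put $\bar D=\max_h\mathbb E^\pi D_h(s_h)$ and $X=\sum_xd(x)(b+\epsilon+HU)(x)$. Unrolling along $\pi$ gives $\bar D\le X+\frac14(\bar D+\mathrm{reg})$. Hence $\bar D\le\frac43X+\frac13\mathrm{reg}$.

Finally, $\mathrm{reg}\le\mathbb E_\mu z_1+\bar D$. Rearranging gives $\mathrm{reg}\le\frac32e^{1/4}Z+2X\le2Z+2X$. ∎

### A.2 Proof of Lemma 2

For part 1, $d_k(x)$ is the conditional probability of using $x$ given earlier episodes, and $b_k$ is determined by those episodes. So the expectation equals the expected total bonus of the entries used.

For a fixed entry, the values of $\tau$ at its uses sum to at most $K$. The average of $\tau$ over all $HK$ uses is therefore at most $SA$. Jensen's inequality for $t\mapsto t^p$ gives the claim.

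For part 2, $\tau_k(x)$ takes distinct positive integer values on $I$. At most $(\epsilon/\kappa)^{1/p}$ of them give a positive term, and each term is at most $\epsilon$.

Part 3 is property (G3) in Appendix C. ∎

### A.3 Proof of Lemma 3

By (3), inequality (2) holds with error $\sqrt{2\sigma^2\iota/n}+4SH^2\iota/n$. For $n\ge8S^2H^3\iota$, its square is at most

$$\frac{4\sigma^2\iota}n+\frac{32S^2H^4\iota^2}{n^2}\le\frac{4(\sigma^2+H)\iota}n.$$

For the variance bound, consider a trajectory of the given policy. Write $V_h=V_h^*(s_h)$ and $Q_h=Q_h^*(s_h,a_h)$. Then

$$(r_h+V_{h+1})^2\le V_{h+1}^2+2Hr_h,\qquad V_h^2-Q_h^2\le2H(V_h-Q_h).$$

Summing and telescoping,

$$\sum_xd(x)\sigma^2(x)=\mathbb E\sum_h\big[(r_h+V_{h+1})^2-Q_h^2\big]\le2H\,\mathbb E\sum_h(r_h+V_h-Q_h)=2H\,\mathbb EV_1\le2H^2.$$

Adding $H\sum_xd(x)=H^2$ completes the proof. ∎

### A.4 Proof of Lemma 4

Fix an entry $x$ and work on $\mathcal G$.

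*No false resets.* Suppose all samples in the list come from one stretch. Every recorded episode $k$ checked by the reset rule then lies in that stretch. By (4) and the choice of $n_0$,

$$|y_k-T_k\tilde V_k|\le5H\sqrt{S\iota/n_0}\le\rho.$$

By (G2), $|\hat T^{(i)}\tilde V_k-T_k\tilde V_k|\le H\sqrt{\iota/i}$. So the test does not fire.

It follows that the first stretch has no reset and every later stretch has at most one. Over all entries there are at most $N$ resets.

Cut each stretch just after the episode of its reset, if it has one. This gives at most two *pieces*. Fix a piece and an episode $k$ in it at which $x$ is known. Let $m$ be the number of samples taken in the piece before episode $k$, and $i$ the number taken in the piece from episode $k$ on. Write

$$t=T_k\tilde V_k(x),\qquad \xi=\tfrac1{4H}P_k|\tilde V_k-V_k^*|(x),\qquad w=4H\sqrt{\iota/(i+1)}.$$

*Later samples control the long average.* We claim that $|y_k-t|\le\rho+w$.

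If $i\le1$, this holds because $w\ge H$. If $i\ge2$, no reset occurred at the $(i-1)$-th of these samples, since another sample follows in the same piece. The test and (G2) then give

$$|y_k-t|\le\rho+2H\sqrt{\iota/(i-1)}\le\rho+w.$$

*Earlier samples control the windows.* Let $\Pi$ be the projection onto an interval of length $\ell$ that lies within distance $\delta$ of $t$. For every $u$,

$$|\Pi u-t|\le\ell+\delta,\qquad|\Pi u-t|\le\max\{|u-t|,\delta\}.$$

The second inequality holds because $\Pi u$ lies between $u$ and the point of the interval nearest to $t$.

Suppose $m\ge1$. For each $m'\le m$, the latest $m'$ samples come from the current stretch. By (3) and $\sigma_k^2\le H^2/4$, the interval $\hat T^{(m')}\tilde V_k\pm c(m')$ lies within $\xi$ of $t$.

After the projection for window $m$, or at the start if $m=n$, we therefore have $|u-t|\le2c(m)+\xi$. The projections for shorter windows preserve this bound.

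*Combining the two.* The final interval has length $2\rho$ and lies within $w$ of $t$. Applying both projection inequalities,

$$|\hat T_k\tilde V_k(x)-t|\le w+2\min\{c(m),\rho\}+\xi.$$

Since $\rho=1/S$ and $\min\{a,b\}\le\sqrt{ab}$,

$$\min\{c(m),\rho\}\le H\sqrt{\iota/m}+\sqrt{\rho\cdot4SH^2\iota/m}=3H\sqrt{\iota/m}.$$

If $m=0$, the final projection alone gives error at most $w+2\rho$. In all cases, (2) holds with

$$\epsilon_k(x)=4H\sqrt{\frac\iota{i+1}}+9H\sqrt{\frac\iota{m+1}}.$$

Partition the piece according to the value of $m$. Each part lies within one wait, and $m+i$ is constant on the piece. Thus the sum of $\epsilon_I^2$ over the piece is at most

$$(32+162)H^2\iota\sum_{j=1}^{K+1}\frac1j\le200H^2\iota^2.$$

A stretch has at most two pieces. ∎

## Appendix B. Lower bounds

### B.1 Proof of Theorem 4(a)

Suppose $\kappa\ge K^{-p/(1+p)}$. Let action 1 always pay $0$ and action 2 always pay $\min\{\kappa,1\}$. Put $j=\lceil2^{1/p}\rceil\ge2$.

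If action 1 reaches $\tau=j$, then action 2 was used in the previous episode. Action 2 has index at most $\min\{1,2\kappa\}$, and action 1 has index at least this. So action 1 is played at least once in every $j$ episodes. The regret is at least $\min\{\kappa,1\}\lfloor K/j\rfloor=\Omega_p(K^{1/(1+p)})$.

Now suppose $\kappa<K^{-p/(1+p)}$. Let action 2 always pay $1/2$. Let action 1 pay $0$ in the first episode and $1$ afterwards.

The agent starts with action 1. It then plays action 2 in every episode $k$ with $\kappa(k-1)^p<1/2$. The regret is at least

$$\tfrac12\big(\min\{K,(2\kappa)^{-1/p}\}-1\big)=\Omega_p(K^{1/(1+p)}).\qquad∎$$

### B.2 Proof of Theorem 4(b)

There is a start state and an absorbing state with no reward. At the start state, *quit* pays $1/2$ and moves to the absorbing state, while *continue* pays $0$ and stays.

The planned value of quitting is at least that of continuing. After the agent continues at step $h$, quitting has the larger $\tau$ at its next visit to the start state at that step. So it quits on that visit. By induction on $h$, successive uses of *continue* at step $h$ are at least $2^h$ episodes apart.

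Hence there are $\min\{2^H-1,\lfloor K/2\rfloor\}$ consecutive episodes in which *continue* is not used at step $H$. The run is deterministic, so this interval is known in advance.

Raise that entry's reward to $1$ at the start of the interval. The agent behaves as before throughout the interval, and loses $1/2$ per episode. ∎

### B.3 Proof of Theorem 4(c) and (d)

We use a hidden-interval argument of the kind in Garivier and Moulines (2011).

**Lemma B.1.** *Suppose a decision point is reached with probability $q$ in each episode, regardless of the past. It offers one option worth $g$ and $m\ge1$ options worth $0$. Each of the latter can be made worth $2g$ by changing one entry, which is observed only when that option is chosen. Let $B\ge1$ be an integer and $T=\lfloor K/B\rfloor$, with $qT\ge m$. Some distribution over sequences with at most $2B$ changes forces expected regret at least $Bg\sqrt{mqT}/32$ at this point.*

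*Proof.* Put $w=\sqrt{mqT}\ge1$ and $\ell=\lceil\sqrt{mT/q}\,\rceil\le T$. Form $B$ blocks of $T$ episodes. In each, mark $\lfloor T/\ell\rfloor\ge T/(2\ell)$ disjoint intervals of length $\ell$.

Independently in each block, do nothing with probability $1/2$. Otherwise, improve a uniformly random zero option during a uniformly random marked interval.

Fix a block and condition on the past. Let $\nu$ be the expected number of zero options chosen in the block when nothing is improved. If $\nu\ge w/16$, the expected regret in the block is at least $gw/32$.

Otherwise, consider the case with an improvement. The run agrees with the unchanged run until the improved option is chosen in its interval. The probability $f$ that this happens satisfies

$$f\le\frac\nu{m\lfloor T/\ell\rfloor}\le\frac{4\nu}w\le\frac14.$$

The expected number of visits in the interval strictly before this happens is at least $q\ell(1-f)-f\ge w/2$. Each such visit loses at least $g$. The expected regret in the block is then at least $gw/4$. ∎

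*Part (c).* We adapt the tree construction of Domingues et al. (2021). Use a start state, three absorbing states, and the largest complete binary tree that fits in the remaining states. The tree has at least $S/8$ leaves and at most $\log_2S$ levels.

The agent leaves the start state for the root at any one of the first $\lfloor H/3\rfloor$ steps, and then walks to a leaf of its choice. Each episode uses exactly one of $\Theta(SAH)$ reachable leaf entries.

The three absorbing states pay $0$, $1/2$ and $1$ in each of the last $\lfloor H/3\rfloor$ steps. All other rewards are zero. One leaf entry leads to the second absorbing state, and the others lead to the first. An improvement redirects an entry to the third.

Apply Lemma B.1 with $q=1$, $g=\lfloor H/3\rfloor/2$, $m=\Theta(SAH)$ and $B=\lfloor N/2\rfloor$. Since $m\le SAH$, the assumption $K\ge SAHN$ gives $T\ge m$. The regret is $\Omega(\sqrt{H^3SANK})$. ∎

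*Part (d).* Let the initial state and all transitions be uniform. At each pair $(h,s)$, one action pays $1/2$ and the others pay $0$. Regret is additive over these $SH$ decision points.

Apply Lemma B.1 independently at each point, with $q=1/S$, $g=1/2$, $m=A-1$ and $B=\lfloor N/(2SH)\rfloor$. The assumption $K\ge AN$ gives $qT\ge m$. The total regret is $\Omega(SH\sqrt{ABK/S})=\Omega(\sqrt{HANK})$. ∎

## Appendix C. Concentration results

For each entry and each of its stretches, generate in advance an i.i.d. sequence of outcomes, called its *tape*. Each use of the entry reads the next outcome from the current tape. Below, $\hat T$ and $\hat P$ denote averages over the specified outcomes.

**Lemma C.1.** *With probability at least $1-1/K$, the following hold for all entries $x$ and episodes $k$. We call this event $\mathcal G$.*

**(G1)** *Take any $m$ consecutive outcomes among the first $K$ on the tape in force at episode $k$. For every $V:\mathcal S\to[0,H]$,*

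$$|\hat TV-T_kV|\le\sqrt{\frac{2\sigma_k^2(x)\iota}m}+\frac{4SH^2\iota}m+\frac1{4H}P_k|V-V_k^*|.\tag{3}$$

*If $m\ge S\iota$, then also*

$$|\hat TV-T_kV|\le5H\sqrt{S\iota/m}.\tag{4}$$

**(G2)** *For each $i\le K$, the first $i$ outcomes of that tape still unread at the start of episode $k$ satisfy $|\hat T\tilde V_k-T_k\tilde V_k|\le H\sqrt{\iota/i}$.*

**(G3)** *The sum of $d_j(x)$ over the episodes $j$ of any wait of $x$ is at most $2\iota$.*

*Proof.* For (G1), fix $x$, $k$ and the block of outcomes. The function $V_k^*$ is not random. By Bernstein's inequality, each of the following $S+1$ bounds fails with probability at most $2e^{-\iota}$:

$$|(\hat T-T_k)V_k^*|\le\sqrt{\frac{2\sigma_k^2\iota}m}+\frac{H\iota}m,\qquad|\hat P(s')-P_k(s')|\le\sqrt{\frac{2P_k(s')\iota}m}+\frac\iota m.$$

Write

$$(\hat T-T_k)V=(\hat T-T_k)V_k^*+(\hat P-P_k)(V-V_k^*).$$

Inequality (3) follows from $|V-V_k^*|\le H$ and

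$$\sqrt{2P_k(s')\iota/m}\le\frac{P_k(s')}{4H}+\frac{2H\iota}m.$$

Inequality (4) follows instead from $\sum_{s'}\sqrt{P_k(s')}\le\sqrt S$.

For (G2), condition on the history before episode $k$. This fixes $\tilde V_k$, and the unread outcomes remain i.i.d. Hoeffding's inequality gives failure probability at most $2e^{-\iota}$ for each $(x,k,i)$.

For (G3), fix $x$ and a starting episode $k$. Since $(1-d)e^d\le1$, the process

$$\mathbf 1\{x\text{ is unused in episodes }k,\dots,j\}\,\exp\Big(\sum_{l=k}^jd_l(x)\Big)$$

is a nonnegative supermartingale starting at $1$. By Ville's inequality, it reaches $e^\iota$ with probability at most $e^{-\iota}$. The last episode of a wait adds at most $1\le\iota$ to the sum.

The total failure probability is at most

$$SAH\big(2(S+1)K^3+2K^2+K\big)e^{-\iota}\le7S^2AHK^3e^{-\iota}=1/K.\qquad∎$$
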